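# Consistent tree updates - one algorithm for max and sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Many convergent message passing algorithms work by making the beliefs on a tree of the region graph sum-consistent or max-consistent. Meltzer, Globerson and Weiss showed that any such step performs block coordinate descent on a bound. They had updates only for stars, and left general trees as a challenge. We ask what one consistent step on a general tree costs, and whether the cost must grow as sum-product is cooled into max-product.

We show that it need not. On every tree the consistent update exists and is unique. A single iteration, the same for max and sum, computes all of its log-beliefs at a linear rate that is independent of the potentials and the temperature, taking polynomially many passes in the size of the tree and $\ln(1/\epsilon)$. In contrast, max-sum diffusion can need exponentially many sweeps on a tree, and no formula in radicals gives the exact sum update. We also compute the max update exactly, and prove that any sequence of max updates on a loopy region graph converges to a fixed point.

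## 1 Introduction

Approximate marginals and MAP assignments are often computed by minimizing an upper bound over reparameterizations of a graphical model. Meltzer, Globerson and Weiss [7] identified a step shared by many algorithms for this task: choose a tree in the region graph, and reparameterize it so that its beliefs become consistent. They called the scheme tree-consistency bound optimization (TCBO). Its attraction is that an algorithm for marginals becomes an algorithm for MAP when sums are replaced by maxima.

TCBO specifies the outcome of a step without saying how to reach it. The updates in [7] all act on a star around an intersection region, and the paper closes by asking for updates on general trees that work for both max and sum. One could simply repeat star updates inside the tree, but the available guarantees are weak. Bounds for smoothed coordinate descent grow with the inverse temperature [8]. At zero temperature, Voráček and Werner [13] proved that max-sum diffusion converges, with an $O(1/\epsilon)$ stopping time whose constant is exponential in the size of the model. This raises the question of whether a consistent tree update can be computed efficiently and *uniformly in the temperature*.

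Here we show that it can. Consider a tree with $n$ regions, $N$ table entries and equal counting numbers. Our iteration finds every log-belief to within $\epsilon$ in
$$O\big(n\,(N^2+\ln(R/\epsilon))\big)$$
runs of ordinary belief propagation on the tree, where $R$ measures the range of the potentials. The bound holds for sum-product, for max-product and at every temperature between them (Theorem 1). We also show that the two obvious alternatives fail. Repeated star updates can take exponential time (Theorem 2), and there is no exact closed form (Theorem 3).

Several tree updates are known for MAP alone, including those of Sontag and Jaakkola [11], Wang and Koller [15], Shekhovtsov *et al.* [10] and Tourani *et al.* [12]. They optimize the bound over a block, which is weaker than making all entries consistent for prescribed counting numbers. For marginals, a region with two children gives an unbalanced transport problem, and Chizat *et al.* [3] proved a contraction for that case that is independent of the potentials. Scaling algorithms for more marginals are studied in [1].

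Our iteration has the form of generalized iterative scaling [2, 4], and our contribution is its analysis. The standard arguments [4, 6] control a KL divergence. This gives little weight to improbable states, and at zero temperature it does not determine their beliefs at all. Max-consistency concerns every state, so we control the entries one level at a time, from the most probable downwards.

## 2 Tree updates for MAP and log-partition

### 2.1 Trees and counting numbers

Fix a tree in the region graph with $n$ regions. Each edge joins a parent $\alpha$ to a child $\beta\subset\alpha$. Region $\alpha$ has a finite nonempty set of states $X_\alpha$. This is usually the set of all assignments to its variables. We also allow a list of permitted assignments, provided that restriction maps $X_\alpha$ onto $X_\beta$ along every edge.

An *entry* is a pair $e=(\alpha,x_\alpha)$, and $N$ is the number of entries. A *configuration* $x$ is a set of entries, one per region, that agree along the edges. Let $X$ be the set of configurations and $M=|X|$, so that $\ln M\le N$. Every entry belongs to a configuration. If the regions containing each variable are connected in the tree, configurations are ordinary assignments. Otherwise each connected piece has its own copy of the variable.

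A function on $X$ is *tree-structured* if it has the form $g(x)=\sum_{e\in x}g_e$. The current potentials on the tree define such a function $\theta(x)=\sum_{e\in x}\theta_e$. By a reparameterization we mean any other representation of this function. Eliminating leaves shows that these are exactly the potentials reachable by passing messages along the edges of the tree. All norms below are maximum norms.

A region is *outer* if it has no parent in the tree. We assume that the counting numbers $c_\alpha$ are non-negative, and positive on outer regions. Dividing the potentials and the counting numbers by a common constant does not change the beliefs, so we take $\sum_\alpha c_\alpha=1$. Define
$$c=\min\Big\{\tfrac12,\ \min_{\alpha\text{ outer}}c_\alpha\Big\},\qquad \kappa_\alpha=1-\#\{\text{parents of }\alpha\text{ in the tree}\}.$$
Entries inherit $c_e$ and $\kappa_e$ from their regions. Since there are $n-1$ edges,
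$$\sum_\alpha\kappa_\alpha=1,\qquad \sum_\alpha|\kappa_\alpha|\le 2n,\qquad c\,\kappa_\alpha\le c_\alpha. \tag{1}$$

### 2.2 Consistency and reparameterization

For a temperature $T>0$ let $\operatorname{smax}\{z_i\}=T\ln\sum_i\exp(z_i/T)$. For $T=0$ let $\operatorname{smax}$ be the maximum. A *tree update* is a vector $y$ of log-beliefs such that
$$\sum_{e\in x}c_e\,y_e=\theta(x)\qquad\text{for all }x\in X, \tag{2}$$
$$\operatorname{smax}\{y_\alpha(x_\alpha): x_\alpha\text{ extends }x_\beta\}=y_\beta(x_\beta)\qquad\text{for all edges and all }x_\beta. \tag{3}$$
The new potentials are $\tilde\theta_e=c_ey_e$. The cases $T=1$ and $T=0$ are the sum and max steps of TCBO. With normalized beliefs, as in [7], Eq. 3 holds up to a constant on each edge. On a tree these constants can be removed, while preserving Eq. 2, by adding a constant to each $y_\alpha$.

The log-marginals of a function $g$ on $X$ are
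$$m_e(g)=\operatorname{smax}\{g(x):x\ni e\}.$$
The map $m_e$ is 1-Lipschitz, commutes with adding constants, and satisfies $m_e(g)\ge g(x)$ for $x\ni e$. The junction tree factorization [14] states that every tree-structured $g$ satisfies
$$g(x)=\sum_{e\in x}\kappa_e\,m_e(g). \tag{4}$$
Conversely, if $y$ satisfies Eq. 3, then $g(x)=\sum_{e\in x}\kappa_ey_e$ has $m(g)=y$. Both facts follow, for any $T\ge0$, by eliminating leaves. Tree updates therefore correspond one to one, through $y^*=m(g^*)$, to tree-structured solutions of
$$\sum_{e\in x}c_e\,m_e(g^*)=\theta(x)\qquad\text{for all }x\in X. \tag{5}$$

**Lemma 1 The existence lemma:** *Eq. 5 has a tree-structured solution for every $T\ge0$. Every such solution satisfies*
$$\|\theta-g^*\|\le R:=(\max\theta-\min\theta+T\ln M)/c .$$

**Proof:** We begin with the bound. Let $z=\operatorname{smax}\{g^*(x):x\in X\}$. Since $g^*(x)\le y^*_e\le z$ for $e\in x$, we have $g^*\le\theta\le z$. In particular $z\le\max\theta+T\ln M$. By Eqs. 1 and 4,
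$$0\le\theta(x)-g^*(x)\le\sum_{e\in x}\kappa_e(z-y_e^*)\le\frac{z-\theta(x)}{c}\le R.$$

For existence at $T>0$, rescale to $T=1$. For $q\in[0,\infty)^X$ put $q_e=\sum_{x\ni e}q(x)$ and consider
$$\sum_e\big(\theta_eq_e-c_e(q_e\ln q_e-q_e)\big).$$
This is continuous and tends to $-\infty$ with the total mass, so it has a maximizer. If $q_e=0$ there for an outer entry, adding a small mass $\eta$ to every configuration would gain order $\eta\ln(1/\eta)$ and lose only $O(\eta)$. Thus all outer marginals are positive, and hence all marginals are.

The objective depends only on the marginals, so we may replace $q$ by $\exp(g^*)$ with $g^*(x)=\sum_{e\in x}\kappa_e\ln q_e$. The gradient vanishes at this strictly positive maximizer, which gives Eq. 5. As $T\to0$ the solutions stay bounded, and any limit point is a solution for $T=0$. □

## 3 Reaching consistency at every temperature

We solve Eq. 5 by repeatedly adding its residual to $g$.

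---

**Algorithm 1** The general tree update

Start from $g^0_e=\theta_e$. For $k=0,1,2,\dots$:

1. Run belief propagation on the tree, inwards and then outwards, to obtain the unnormalized log-marginals $y^k=m(g^k)$. Use sum-product for marginals and max-product for MAP.
2. For every entry set $g_e^{k+1}=g_e^k+\theta_e-c_e\,y_e^k$.

---

**Theorem 1** *For every tree, every $\theta$ and every $T\ge0$, the tree update $y^*$ is unique. From any tree-structured starting point $g^0$, Algorithm 1 satisfies*
$$\|y^k-y^*\|\le\Big(\frac{1400\,n^3M}{c^2}\Big)^{N}\Big(1-\frac c4\Big)^k\,\|g^0-g^*\|. \tag{6}$$
*In particular, from $g^0=\theta$ the error is at most $\epsilon\le R$ after*
$$O\Big(\frac1c\Big(N\ln\frac{nM}{c}+\ln\frac R\epsilon\Big)\Big)$$
*iterations.*

Neither the prefactor nor the rate in Eq. 6 involves $\theta$ or $T$. With equal counting numbers we have $c=1/n$, which gives the bound in the introduction.

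### 3.1 Isolating one level

Until Sec. 3.3, take $T=1$. Fix a solution $g^*$, with $y^*=m(g^*)$, and a value $t$ taken by $y^*$. Split the entries into
$$S=\{e:y_e^*>t\},\qquad U=\{e:y_e^*\le t\},$$
and let $X'$ be the set of configurations that meet $U$. Adding a common constant to $\theta$, $g^*$ and the iterates changes nothing, so we assume $t=-1$. Then $g^*\le-1$ on $X'$.

For a tree-structured $g$, let $u_e=m_e(g)-y_e^*$ and let $g^+$ be the next iterate. By Eqs. 4 and 5,
$$g(x)-g^*(x)=\sum_{e\in x}\kappa_eu_e,\qquad g^+(x)=g(x)-\sum_{e\in x}c_eu_e. \tag{7}$$

We track three quantities. The first two are the error on the higher entries and the overshoot on $X'$:
$$h(g)=\max_{e\in S}|u_e|,\qquad v(g)=\max_{x\in X'}\max\{g(x)+1,\,0\},$$
with $h=0$ if $S$ is empty.

The third is built from a truncated KL divergence on $X'$. Let $\psi(z)=\exp(z)$ for $z\le0$ and $\psi(z)=1+z$ for $z>0$. With $p^*=\exp(g^*)$, define for any function $f$ on $X$
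$$F(f)=\sum_{x\in X'}F_x(f(x)),\qquad F_x(z)=\psi(z)-p^*(x)-p^*(x)\,(z-g^*(x)),$$
$$\omega(f)=\max\big\{F(f),\sqrt{F(f)}\big\}.$$
Each $F_x$ is non-negative, and its derivative is 1-Lipschitz with values in $[-1,1]$. Hence $0\le F_x(z-F_x'(z))\le F_x(z)-F_x'(z)^2/2$, and by Cauchy–Schwarz
$$\sum_{x\in X'}|F_x'(f(x))|\le\min\big\{M,\sqrt{2MF(f)}\big\}. \tag{8}$$
It follows that $F$, $\sqrt F$ and $\omega$ are all $M$-Lipschitz. Also $\omega(g^*)=0$. We write $\phi(z)=\exp(z)-1-z$.

### 3.2 Contraction on one level

The next two lemmas show that $v$ and $\omega$ contract, up to errors that are linear in the quantities already controlled. Linearity is what prevents the rate from deteriorating from one level to the next.

**Lemma 2 The overshoot lemma:** $\;v(g^+)\le(1-c)\,v(g)+h(g)$.

**Proof:** Let $x\in X'$. Within $x$, the value of $y^*$ does not increase from a child to a parent. So $x\cap U$ contains an outer entry, and $c_U(x):=\sum_{e\in x\cap U}c_e$ lies in $[c,1]$. For $e\in x\cap U$ we have $u_e\ge g(x)+1$. Eq. 7 now gives
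$$g^+(x)+1\le(1-c_U(x))\,(g(x)+1)+h(g)\le(1-c)\,v(g)+h(g).\qquad\square$$

**Lemma 3 The contraction lemma:** *With $\delta=\max\{h(g),v(g)\}$,*
$$\omega(g^+)\le(1-c/2)\,\omega(g)+28\,n^3M\,\delta .$$

**Proof:** We first remove the contribution of $S$. Let $s=0$ if $3n\delta\le1$, and $s=3n\delta$ otherwise. Define
$$f(x)=g(x)-\sum_{e\in x\cap S}\kappa_eu_e-s,\qquad \hat u_e=m_e(f)-y_e^*,\qquad \hat f(x)=f(x)-\sum_{e\in x\cap U}c_e\hat u_e.$$
The function $f$ is tree-structured, and on $X'$ it satisfies $f\le-1+3n\delta-s\le0$. By Eq. 1 and the Lipschitz property of $m_e$,
$$\|f-g\|\le5n\delta,\qquad |\hat u_e|\le6n\delta\ \ (e\in S),\qquad \|\hat f-g^+\|\le11n\delta. \tag{9}$$
Since $\omega$ is $M$-Lipschitz, it suffices to prove
$$\omega(\hat f)\le(1-c/2)\,\omega(f)+12\,n^3M\delta. \tag{10}$$

Write $F=F(f)$ and $p=\exp(f)$. Let $p_e$ and $p_e^*$ be the marginals of $p$ and $p^*$, so that $p_e=p_e^*\exp(\hat u_e)$. Put
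$$\Delta_e=p_e-p_e^*-p_e^*\hat u_e=p_e^*\,\phi(\hat u_e)\ge0.$$
By $\psi\le\exp$ and convexity of the exponential,
$$\psi(\hat f(x))\le p(x)\Big(1+\sum_{e\in x\cap U}c_e\big(\exp(-\hat u_e)-1\big)\Big).$$
Every configuration through an entry of $U$ lies in $X'$. Summing over $X'$ and using Eq. 1 therefore gives
$$F(\hat f)\le F-\sum_{e\in U}c_e\Delta_e\le F-c\sum_{e\in U}\kappa_e\Delta_e. \tag{11}$$
To compare the last sum with $F$, we use the following consequence of Eqs. 1 and 4:
$$p(x)-p^*(x)-p^*(x)\big(f(x)-g^*(x)\big)=\sum_{e\in x}\kappa_e\big(p(x)-p^*(x)-p^*(x)\hat u_e\big). \tag{12}$$
For $x\in X'$ the left side is $F_x(f(x))$.

*Case 1: $3n\delta\le1$.* Here $s=0$, so Eq. 7 shows that $f=g^*$ outside $X'$. Summing Eq. 12 over all of $X$ gives $F=\sum_e\kappa_e\Delta_e$. By convexity $\phi(z)\le z\phi'(z)$, so $\Delta_e\le\hat u_e(p_e-p_e^*)$. Eqs. 8 and 9 then give
$$\sum_{e\in S}\kappa_e\Delta_e\le\sum_{e\in S}\Delta_e\le6n^2\delta\sum_{x\in X'}|p(x)-p^*(x)|\le a\sqrt F,\qquad a=6n^2\delta\sqrt{2M}.$$
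Thus Eq. 11 yields $F(\hat f)\le(1-c)F+ca\sqrt F$. This implies both
$$\sqrt{F(\hat f)}\le(1-c/2)\sqrt F+ca\qquad\text{and}\qquad F(\hat f)\le(1-c/2)F+ca^2/2.$$
As $c\le1/2$ and $\delta\le1/(3n)$, both $ca$ and $ca^2/2$ are at most $6n^3M\delta$. This proves Eq. 10.

*Case 2: $3n\delta>1$.* Sum Eq. 12 over $X'$ only. The entries of $U$ contribute $\sum_{e\in U}\kappa_e\Delta_e$. For $e\in S$, the bracket on the right has absolute value at most $1+6n\delta\le9n\delta$. Hence
$$F\le\sum_{e\in U}\kappa_e\Delta_e+18n^2M\delta,$$
and Eq. 11 yields $F(\hat f)\le(1-c)F+9n^2M\delta$. Eq. 10 follows because $\omega(\hat f)\le F(\hat f)+1$ and $1<3n\delta$. □

The last lemma converts these bounds into a bound on the entries at level $t$.

**Lemma 4 The read-out lemma:** *If $y_e^*=-1$, then $|u_e|\le6\,\omega(g)+7M\,v(g)$.*

**Proof:** Every real $z$ satisfies $|z|\le\phi(z)+\sqrt{2\phi(z)}$. For $z\ge0$ this follows from $\phi(z)\ge z^2/2$. For $z<0$ we have $|z|-\phi(z)=1-\exp z$, and
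$$\phi(z)=\int_z^0(1-\exp r)\,dr\ge\int_z^0(1-\exp r)\exp r\,dr=\tfrac12(1-\exp z)^2.$$

Let $f=g-v(g)$, which is negative on $X'$, and let $z=u_e-v(g)$. Then $\exp z$ is the mean of $\exp(f-g^*)$ under $p^*$ conditioned on $e$. Jensen's inequality for $r\mapsto r-1-\ln r$ gives $p_e^*\phi(z)\le F(f)$. Since $p_e^*=\exp(-1)$, we get $\phi(z)\le3F(f)$. Therefore $|z|\le6\omega(f)\le6\omega(g)+6Mv(g)$. □

### 3.3 Combining the levels

**Proof of Theorem 1:** First let $T=1$, and put $\rho=1-c/4$ and $D=\|g^0-g^*\|$. Go through the values $t$ of $y^*$ in decreasing order. Suppose that for the current $t$ and some $A\ge1$,
$$h(g^k)\le A\rho^kD\qquad\text{for all }k.$$
For the largest value this holds with $A=1$, since $S$ is empty.

Initially $v(g^0)\le D$ and $\omega(g^0)\le MD$. Induction on $k$, first with Lemma 2 and then with Lemma 3, gives
$$v(g^k)\le\frac{2A}{c}\,\rho^kD,\qquad \omega(g^k)\le\frac{224\,n^3MA}{c^2}\,\rho^kD.$$
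By Lemma 4, the entries at level $t$ have error at most $1400\,n^3Mc^{-2}A\rho^kD$. So the hypothesis holds at the next level with $A$ multiplied by $1400\,n^3M/c^2$. There are at most $N$ levels, which proves Eq. 6.

For other $T>0$, divide $\theta$, $g^*$ and the iterates by $T$. Eq. 6 is homogeneous, so it is unchanged. For $T=0$, take temperatures tending to zero along which the solutions converge, as in Lemma 1. For fixed $g^0$ and $k$, the vector $y^k$ is continuous in $T$, so Eq. 6 passes to the limit.

At each temperature we now have one solution that attracts every starting point. Any solution is a fixed point of the iteration, so there is no other. The iteration count follows from Lemma 1. □

Stopping early need not violate reparameterization. Applying Eq. 4 to $g^{k+1}$ and $g^k$ shows that
$$\tilde\theta_e=c_ey_e^k+\kappa_e(y_e^{k+1}-y_e^k)$$
represents $\theta$ exactly. It is within $(2n+1)\epsilon$ of $c_ey_e^*$ once both iterates have error at most $\epsilon$.

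The rate $1-c/4$ is the best possible for this iteration, apart from the factor 4. If two outer regions are joined through a child with a single state, the error in region $\alpha$, taken modulo constants, is multiplied by exactly $1-c_\alpha$ at each step.

## 4 Limits of existing updates

The algorithms in [7] act on stars, using formulas made of arithmetic operations and powers. We show that neither repeating these updates nor finding a longer formula of the same kind can replace Algorithm 1.

### 4.1 Diffusion can be exponentially slow on a tree

Consider one factor together with its singletons, with equal counting numbers. Each singleton has one parent, so the star update around it is the max-sum diffusion step [16]. This step replaces the singleton potential by its average with the factor's max-marginal, and compensates in the factor. The bound being minimized is $\sum_\alpha\max\tilde\theta_\alpha$, whose minimum on a tree is the MAP value.

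**Theorem 2** *For every $m\ge9$ there is a model with $2m$ ternary variables, singleton potentials, and one factor with $4m$ permitted tuples, with the following properties. All potentials lie in $[-35,35]$, the MAP value is $0$, and the initial bound is $35$. After any number of sweeps of cyclic max-sum diffusion up to $\frac18(3/2)^{m-1}$, the bound is still at least $32$.*

**Proof:** Split the variables into blocks $0$ and $1$, each with positions $j=1,\dots,m$. Block $0$ has labels $\{*,0,2\}$ and block $1$ has labels $\{*,1,3\}$. Numerical labels are read modulo 4. Let
$$w_j=12\,(2/3)^{j-1},\qquad W=\tfrac12\sum_{j=2}^mw_j=12-w_m,$$
and note that $w_m\le1/2$. For each numerical label $\ell$ we permit the following tuples:

- $Z_\ell$ has label $\ell$ throughout the block that contains $\ell$, and $*$ throughout the other block. Its total energy is $\theta(Z_\ell)=0$.
- $Z_{\ell,j}$, for $2\le j\le m$, is $Z_\ell$ with the $*$ at position $j$ replaced by $\ell-1$. Its total energy is $-w_j$.

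Moving constants between regions affects neither the bound nor the normalized iterates, so we keep every singleton potential equal to $0$ at $*$. Write the singleton potential of label $\ell$ at position $j$ as $-d_j(\ell)$, and put $\sigma_\ell=\sum_jd_j(\ell)$. The factor's potential is then $\sigma_\ell$ at $Z_\ell$, and $\sigma_\ell+d_j(\ell-1)-w_j$ at $Z_{\ell,j}$. As long as $0\le d_j\le w_j$, the bound equals $\max_\ell\sigma_\ell$.

Round $r=0,1,\dots$ updates block $r\bmod2$ in the order $j=1,\dots,m$, so a sweep is two rounds. In round $r$, the factor's max-marginal at $*$ is $\mu=\max\{\sigma_{r-1},\sigma_{r+1}\}$, which is constant during the round. For $\ell\in\{r,r-2\}$, the max-marginal at position $j$ is $\max\{\sigma_\ell,\ \sigma_{\ell+1}+d_j(\ell)-w_j\}$. The update is therefore
$$d_j(\ell)\leftarrow\tfrac12\min\big\{d_j(\ell)+\mu-\sigma_\ell,\ \ w_j+\mu-\sigma_{\ell+1}\big\}, \tag{13}$$
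where the second terms are absent for $j=1$. Whenever the first term is used, $\mu-\sigma_\ell=d_j(\ell)$ holds after the update.

We claim that at the start of every round $r\le3/w_m$:

1. For $\ell\in\{r,r+1\}$, we have $d_1(\ell)\in[0,6]$ and $d_j(\ell)=w_j/2$ for $j\ge2$.
2. For $\ell\in\{r-1,r-2\}$, we have $d_1(\ell)\in[10,12]$ and $d_j(\ell)\in[w_j/2,w_j]$ for $j\ge2$.
3. We have $35-rw_m\le\sigma_{r-1}\le35$ and $0\le\sigma_{r-2}-\sigma_{r-1}\le1$.

We choose the model's potentials so that this holds for $r=0$. For labels $0$ and $1$ take $d_j=w_j/2$ for all $j$. For labels $2$ and $3$ take $d_1=11+2w_m$ and $d_j=w_j$ for $j\ge2$, so that $\sigma_2=\sigma_3=35$.

Assume the claim for round $r$. Then $\sigma_{r+1}\le18$, so $\mu=\sigma_{r-1}\in[32,35]$.

*Label $r$.* Position 1 receives $(\mu-W)/2\in[10,12]$. Suppose position $j-1$ used the first term of Eq. 13 and received a value in $[w_{j-1}/2,w_{j-1}]$. At position $j$ the first term is $w_j/2+d_{j-1}(r)\in[w_j,2w_j]$, and the second is at least $w_j+14>2w_j$. So the first term is used again, and the new value lies in $[w_j/2,w_j]$. At the end of the round, $\mu-\sigma_r=d_m(r)\in[0,w_m]$.

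*Label $r-2$.* Position 1 receives a value in $[4.5,6]$, after which $\mu-\sigma_{r-2}\ge4$. At a position $j\ge2$ the second term of Eq. 13 is $w_j$, and the first is at least $w_j/2+4\ge w_j$. So the new value is $w_j/2$. This does not increase $\sigma_{r-2}$, and the argument continues to the next position.

This proves the claim for $r+1$. The bound is thus at least $32$ for $3/w_m=\frac14(3/2)^{m-1}$ rounds. □

Here $N=10m$ and $M=4m$. Diffusion needs $2^{\Omega(N)}$ sweeps to close a tenth of the gap, while Algorithm 1 reaches accuracy $\epsilon$ in $O(N^2\ln N+N\ln(1/\epsilon))$ iterations. Finitely many diffusion steps depend continuously on $T$, so the sum-product version stalls in the same way at all sufficiently low temperatures.

### 4.2 The sum update has no closed form

**Theorem 3** *There is a tree with integer factor values and equal counting numbers whose sum-consistent beliefs cannot be obtained from rational numbers by arithmetic operations and rational powers.*

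**Proof:** Take one factor $\Psi$ on four binary variables, together with the four singletons, and let all counting numbers be 1 before normalization. Let $\Psi(0,0,0,0)=1$ and $\Psi=2$ elsewhere. By uniqueness and symmetry, the four singleton beliefs $b_i$ coincide. Put $z=b_i(0)/b_i(1)$.

Reparameterization makes the factor's belief proportional to $\Psi(x)z^{x_1+x_2+x_3+x_4}$. Sum-consistency then reads
$$z=\frac{2(1+z)^3-1}{2z(1+z)^3},\qquad\text{that is,}\qquad 2(1-z)(1+z)^4=1.$$
So $r=1/z$ is a root of
$$P(r)=r^5+6r^4+4r^3-4r^2-6r-2.$$
This polynomial is irreducible by Eisenstein's criterion at 2. It has at least three real roots, since $P(-1)>0>P(0)$. It has at most three, since $(1-z)(1+z)^4$ has only two critical points. An irreducible quintic with exactly three real roots has Galois group $S_5$, so none of its roots is expressible in radicals. □

## 5 New bound minimizing algorithms for MAP

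For $T=0$ we can compute the update exactly, and we can describe what happens when it is repeated on a loopy graph. Both results use the following standard property.

**Lemma 5 The extension lemma:** *If $y$ is max-consistent on a tree, then every entry $e$ lies in a configuration whose entries $f$ all satisfy $y_f\ge y_e$.*

**Proof:** Extend outwards from $e$. When moving to a child, the entry is forced and $y$ does not decrease. When moving to a parent, choose a maximizer in Eq. 3, which leaves $y$ unchanged. □

### 5.1 An exact update

Algorithm 2 fixes the log-beliefs from the largest downwards. This strategy is taken from max-balancing [9] and from the uniform minorant of Shekhovtsov *et al.* [10], which distributes weight over singletons only. We show that with the weights $c_e$ it produces the max-consistent update.

---

**Algorithm 2** The exact max-consistent tree update

Start with $U=\{e:c_e>0\}$. While $U$ is nonempty:

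1. Among the configurations that meet $U$, find one maximizing
$$t(x)=\frac{\theta(x)-\sum_{e\in x\setminus U}c_ey_e}{c_U(x)},\qquad c_U(x)=\sum_{e\in x\cap U}c_e.$$
2. Set $y_e=t(x)$ for all $e\in x\cap U$, and remove these entries from $U$.

Entries with $c_e=0$ are omitted from the sums and filled in at the end by Eq. 3.

---

**Theorem 4** *Algorithm 2 returns the tree update for $T=0$. If the normalized counting numbers are multiples of $1/C$, it can be implemented with at most $N(C+1)$ runs of max-product on the tree.*

**Proof:** Suppose the values assigned so far agree with $y^*$, and let $\tau=\max_{e\in U}y^*_e$. By Eq. 2, $t(x)$ is a weighted average of $y^*$ over $x\cap U$, so $t(x)\le\tau$. Lemma 5, applied to an entry attaining $\tau$, gives a configuration with $t(x)=\tau$. Hence every maximizer has $y^*=\tau$ on $x\cap U$, and step 2 is correct. There are at most $N$ rounds.

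For step 1 we use Dinkelbach's method [5]. Start from any $x$ meeting $U$, set $t=t(x)$, and use max-product to maximize
$$H_t(x')=\theta(x')-\sum_{e\in x'\setminus U}c_ey_e-t\,c_U(x').$$
This function vanishes at $x$ and at every configuration that misses $U$. If its maximum is zero, then $x$ is optimal. Otherwise we continue from a maximizer $x'$, which has $t'=t(x')>t$.

If the next maximizer $x''$ again has positive value, then $H_{t'}(x'')>0=H_{t'}(x')$ and $H_t(x'')\le H_t(x')$. Subtracting gives $c_U(x'')<c_U(x')$. The denominator takes at most $C$ positive values, so $C+1$ runs suffice. □

### 5.2 Convergence on loopy region graphs

For MAP, [7] shows that TCBO decreases the bound, which does not imply that the potentials converge. Voráček and Werner [13] proved convergence for updates of one coordinate at a time. Their energy function also handles whole trees.

**Theorem 5** *Consider a region graph with finite potentials, no hard constraints and non-negative counting numbers, where regions with $c_\alpha=0$ carry zero potential. Apply max-consistent updates to any sequence of trees whose outer regions have positive counting numbers. Then the potentials converge. The limit is a fixed point of the update of every tree that is used infinitely often.*

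**Proof:** Let $y$ be the vector of values $\tilde\theta_e/c_e$ over all entries of the graph with $c_e>0$, and let $L$ be its length. Let $\eta$ be the smallest positive counting number divided by the sum of all counting numbers, and put $K=2L/\eta$. Following [13], define
$$E(y)=\max_\pi\sum_eK^{\pi(e)}y_e,$$
where $\pi$ ranges over the numberings of the entries by $1,\dots,L$. The maximum is attained by any numbering that sorts $y$ increasingly.

Suppose an update changes $y$ to $y'$, with $u=y-y'\ne0$. Then $u$ is supported on the tree, and $\sum_{e\in x}c_eu_e=0$ for each of its configurations. For each $e$ with $u_e<0$, Lemma 5 therefore provides an entry $f$ with
$$y'_f\ge y'_e,\qquad u_f\ge\eta|u_e|.$$
Let $\pi$ sort $y'$ increasingly, breaking ties by increasing $u$. Then $\pi(f)>\pi(e)$.

Put $Q=\max_fK^{\pi(f)}u_f$. Every negative term $K^{\pi(e)}u_e$ has absolute value at most $Q/(K\eta)=Q/(2L)$. Also $Q\ge K\eta\|u\|\ge2\|u\|$. Hence
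$$E(y)-E(y')\ge\sum_eK^{\pi(e)}u_e\ge Q/2\ge\|y-y'\|. \tag{14}$$

The iterates are bounded. By Lemma 5, each updated value $y'_e$ is at most the weighted average of $y'$ over some configuration of the tree, and this equals the same average of $y$. So $\max_ey_e$ never increases. The energy $\sum c_ey_e$ of every full assignment is fixed, which then bounds each entry from below.

Summing Eq. 14 shows that the iterates have finite total variation, so they converge. Max-consistency on a tree is a closed condition, so the limit satisfies it on every tree used infinitely often. By uniqueness, the updates of these trees leave the limit unchanged. □

## 6 Discussion

The exchange of max and sum in [7] extends to arbitrary trees. The consistent update is uniquely determined, and one iteration computes it at a cost that does not grow as the temperature falls. Theorem 3 shows that, unlike on stars, this cannot be achieved by an exact formula of the usual kind.

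Theorem 1 concerns the cost of one step. It does not bound the number of tree updates needed on a loopy graph, and the fixed point in Theorem 5 need not solve the LP relaxation. The prefactor in Eq. 6 is a worst-case estimate, and we have not tested the algorithms empirically.

The slow example in Theorem 2 uses a cyclic schedule and a high-order factor stored as a list. We do not know whether diffusion can also be exponentially slow on pairwise trees, or under a random schedule.
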